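# Comparison of Ridge, Radial, and Product Kernels Under Stochastic Choice of Basis Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Igelnik and Pao built random approximating nets from ridge, radial, and product kernels and left open how the three compare. We compare them for each individual square-integrable target in a fixed dimension $d$. The hidden units are independent and identically distributed, their weights and centers have a bounded density before scaling, and the output weights are unrestricted. Errors are median $L_2$ errors, and comparisons allow a constant factor and passage to a smaller cube. There are three main results. 1) No net with $n$ units, whatever its locally bounded kernel, improves on the polynomials of a hyperbolic cross of order $O(n)$. 2) One product net, with a specially constructed activation and $O(n\log^{d-1}n)$ units, attains this bound for all targets, and the logarithmic factor is necessary. 3) When the coordinates share one scale, no ridge net improves on polynomials of total degree $O(n^{1/d})$. A weaker bound of this type holds for radial nets when $d\ge 11$. In particular, up to logarithms, there is a Lipschitz function on which logistic product nets with a tuned scale converge like $1/n$, while no such ridge net converges faster than $n^{-1/d}$. The lower bounds have no remainder term and rest on Skoda's division theorem.**

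## I. Introduction

This paper asks which kernel should be used when the basis functions of an approximation are drawn at random. In their study of the random vector functional-link (RVFL) net, Igelnik and Pao [1] considered hidden units of three kinds,

$$g(w\cdot(x-y)+b),\qquad \prod_{j=1}^d g(w_j(x_j-y_j)),\qquad g\Big(\sum_{j=1}^d w_j(x_j-y_j)^2\Big),$$

with uniformly distributed weights $w$ and centers $y$. They remarked that they could prove no advantage of the ridge form over the product form. In their Section III they posed the comparison of the three kernels as an open problem. Behind it lies their larger question of what a random basis offers over a fixed one.

Worst-case rates on isotropic smoothness classes do not distinguish the kernels, since all three can imitate polynomials. We therefore compare them one target at a time, and we allow the activation and the scale to be tuned to the target.

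The outcome is governed by symmetry. Under uniform sampling, a moderate translation or stretching of the coordinate axes changes the distribution of a unit only moderately. A net that approximates $f$ must then approximate all nearby translates and stretchings of $f$. We show that this forces $f$ to be close to a polynomial of hyperbolic cross type, and that product units can reproduce all such polynomials. Ridge units also tolerate shears, and this additional symmetry confines them to polynomials of low total degree.

The case of zero error illustrates the mechanism. A function whose translates span a finite-dimensional space is an exponential polynomial [15]. If its dilates also lie in a finite-dimensional space, it is a polynomial. We need a stable version of this fact in which the dimension and the error are each multiplied only by a constant.

The convergence proof of [1] was corrected by Needell *et al.* [2]. General upper bounds for random features and random sampling are due to Bach [4] and to Krieg and Ullrich [5]. Recently Fu and Wang [6] obtained optimal Sobolev rates, up to logarithms, for random sigmoidal ridge nets, and Ming and Yu [7] obtained spectral rates for random Fourier features.

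Lower bounds go back to Barron's dimension count [3]. Yehudai and Shamir [8] and Hsu *et al.* [9] combined such counts with symmetry to exhibit particular hard targets, and we borrow that idea. The closest result for every target is that of Ghorbani *et al.* [10]. They identify random ridge features on the sphere with polynomial regression in the limit $d\to\infty$, with $n$ polynomial in $d$. In fixed dimension, converse results have been proved for analytic activations with bounded coefficients [11], and for powers of the ReLU under coefficient growth or separation conditions [12], [13].

Our lower bounds hold for every $n$, every target, and every locally bounded activation, with no condition on the output weights. They contain no term involving the size of $f$, so they apply at any accuracy.

Section II states the results. Section III outlines the proofs and derives the corollaries. Section IV interprets the results for the design of nets, and Section V concludes. The theorems are proved in the Appendix.

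## II. Main Results

Let $I^d=[0,1]^d$. Cubes are closed and have edges parallel to the axes. We fix a cube $Q\subset I^d$ and a cube $K$ in the interior of $Q$. For a linear space $X$, put

$$E_K(f,X)=\inf_{h\in X}\|f-h\|_{L_2(K)} .$$

The fixed spaces that will occur are

$$\mathcal P_k=\operatorname{span}\Big\{x^\beta:\sum_j\beta_j\le k\Big\},\qquad \mathcal H_M=\operatorname{span}\Big\{x^\beta:\prod_j(\beta_j+1)\le M\Big\}.$$

The hyperbolic cross $\mathcal H_M$ has dimension of order $M\log^{d-1}M$ for $M\ge2$; see [14].

A hidden unit has random parameters $w\in[-1,1]^d$, $y\in I^d$, and a label $u$ in an arbitrary measurable space. The label can carry biases, scales, or a choice of activation. Writing $\circ$ for the coordinatewise product, we consider the general unit

$$\phi(x)=G(w\circ(x-y);u) \tag{1}$$

and the ridge, product, and radial units

$$\phi(x)=g(w\cdot(x-y);u), \tag{2}$$

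$$\phi(x)=\prod_j g_j(w_j(x_j-y_j);u), \tag{3}$$

$$\phi(x)=g\Big(\sum_j w_j(x_j-y_j)^2;u\Big). \tag{4}$$

The functions $G,g,g_j$ are real, jointly measurable, and locally bounded for each $u$.

Fix $\rho\ge1$. We call a net *regular* if its units are independent copies of one unit whose parameters have a law bounded by

$$\rho\,dw\,dy\,\pi(du) \tag{5}$$

for some probability measure $\pi$. The distributions in [1] satisfy (5) with $\rho=1$ at every scale.

The common form $g(\alpha(w\cdot x+b))$, with $(w,b)$ uniform in $[-1,1]^{d+1}$ or in the unit ball, satisfies (5) with $\rho$ depending only on $d$. To see this, adjoin an independent uniform $y$ and put $u=b+w\cdot y$. Isotropic Gaussian $(w,b)$ are covered as scale mixtures of uniform laws on balls.

Units (2) and (3) are special cases of (1). So is (4), with $4^d\rho$ in place of $\rho$: replace $w_j$ by $\sqrt{|w_j|}$ and move the signs into the label.

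Let $V_n$ be the span of $n$ units. We measure accuracy by the median error

$$\varepsilon_n(f;Q)=\min\{\varepsilon\ge0:\ \mathbb P(E_Q(f,V_n)\le\varepsilon)\ge1/2\}.$$

It is at most $\sqrt2$ times the root-mean-square error used in [1], however the output weights are chosen. The positive constants $c,C$ depend only on $d,\rho,K,Q$ and may change from line to line. Thus the kernel and the law of the parameters may be chosen with full knowledge of $f$ and $n$.

*Theorem 1:* For every regular net, every $n\ge1$, and every $f\in L_2(Q)$,

$$E_K(f,\mathcal H_{Cn})\le C\,\varepsilon_n(f;Q). \tag{6}$$

The product kernel reaches this limit.

*Theorem 2:* There is a bounded, integrable $g_*\in C^\infty(\mathbb R)$ with the following property. For $M\ge2$, consider the units

$$\prod_j g_*(w_j(x_j-y_j)+b_j),$$

where $w,y,b$ are independent, $w$ and $y$ are uniform in $I^d$, and $b$ is uniform on a suitable finite set depending only on $M$ and $d$. If $n\ge CM\log^{d-1}M$, then $V_n\supset\mathcal H_M$ on $I^d$ with probability at least $3/4$.

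*Corollary 1:* For each $n\ge2$ there is a product net as in Theorem 2, with $N\le Cn\log^{d-1}n$ units, whose median error $\varepsilon_N^*$ satisfies

$$\varepsilon_N^*(f;K)\le C\,\varepsilon_n(f;Q) \tag{7}$$

for every $f\in L_2(Q)$ and every regular net on the right side. Conversely, if any random space of dimension at most $N$ has property (7), with any constant, then $N\ge cn\log^{d-1}n$.

The other two kernels obey stronger restrictions. Note that a scale carried by the label in (2) or (4) is common to all coordinates.

*Theorem 3:* Let $n\ge1$ and $f\in L_2(Q)$. Every regular ridge net (2) satisfies

$$E_K(f,\mathcal P_{Cn^{1/d}})\le C\,\varepsilon_n(f;Q). \tag{8}$$

If $m$ is a positive integer with $m^2+5m+8\le2d$, every regular radial net (4) satisfies

$$E_K(f,\mathcal P_{Cn^{1/m}})\le C\,\varepsilon_n(f;Q). \tag{9}$$

One can take $m\ge2$ when $d\ge11$, and $m=\sqrt{2d}-O(1)$ for large $d$.

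The next theorem describes what ordinary activations achieve. It uses known methods. Parts (a) and (b) are flat-limit arguments in the manner of [19] and [20]. Part (c) is a bound of the type found in [4] and [5], which we prove by Halton's sequential Monte-Carlo method [21].

*Theorem 4:* Let $w,y$ be independent and uniform in $I^d$, and consider the units

$$g\Big(\sum_j\alpha_jw_j(x_j-y_j)+b\Big),\quad \prod_jg\big(\alpha_jw_j(x_j-y_j)+b_j\big),\quad g\Big(\sum_j\alpha_jw_j(x_j-y_j)^2+b\Big).$$

In (a) and (b), $g$ is real-analytic on $\mathbb R$ and not a polynomial, the biases have densities and are independent of the other parameters, and $f\in L_2(Q)$.

(a) Let all $\alpha_j=\tau$ and let $n\ge2^d\binom{k+d}{d}$. For each of the three kernels,

$$\limsup_{\tau\downarrow0}\varepsilon_n(f;Q)\le E_Q(f,\mathcal P_k).$$

(b) Let $M\ge2$ and $n\ge CM\log^{d-1}M$. Let $\alpha_j=\tau^{a_j}$, where each unit independently draws $(a_1,\dots,a_d)$ uniformly from a suitable finite set depending only on $M$ and $d$. For each of the three kernels,

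$$\limsup_{\tau\downarrow0}\varepsilon_n(f;Q)\le E_Q(f,\mathcal H_M).$$

(c) Let $g$ be bounded and measurable, with $g(-\infty)=0$ and $g(+\infty)=1$. Take product units with $b_j=0$ and all $\alpha_j=\alpha$. If $f(x)=\int_{0\le y\le x}a(y)\,dy$ on $Q$, where $a\in L_2(I^d)$, then for $n\ge2$

$$\limsup_{\alpha\to\infty}\varepsilon_n(f;Q)\le C\|a\|_2\,\frac{\log^dn}{n}.$$

By (8) and part (a), a logistic product net with $Cn$ units matches every regular ridge net with $n$ units, in the sense of (7), in the limit of small scale. The converse fails by a wide margin.

*Corollary 2:* Suppose $Q\subset(0,1)^d$. There is a Lipschitz function $f$, depending on $x_1$ alone, such that for all $n\ge2$:

1) the product net of Theorem 4(c), with a suitable scale $\alpha(n)$, has $\varepsilon_n(f;Q)\le Cn^{-1}\log^dn$;
2) every regular ridge net has $\varepsilon_n(f;Q)\ge cn^{-1/d}/\log^2n$;
3) every regular radial net has $\varepsilon_n(f;Q)\ge cn^{-1/m}/\log^2n$, for $m$ as in Theorem 3.

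The passage from $Q$ to $K$ cannot be omitted in (6) or (8). Take $d=1$, $Q=[0,1]$, $f=e^{-\alpha x}$, and units $e^{-\alpha w(x-y)}$ with $w$ uniform in $[0,1]$. The unit whose $w$ is nearest to $1$ gives a relative error tending to zero as $n\to\infty$, uniformly in $\alpha\ge1$. Polynomials of fixed degree have relative error on $Q$ tending to one as $\alpha\to\infty$.

## III. Sketch of the Proofs

Theorems 1 and 3 have a common proof. Suppose the net approximates $f$ within $\varepsilon$. Consider the functions $f(Ax+t)$ on a small window, where $A$ ranges over a family of matrices suited to the kernel. By (5), all the transformed units can be drawn from one distribution at a constant cost. This gives a fixed space $W$ of dimension $O(n)$ that approximates the functions $f(Ax+t)$ within $O(\varepsilon)$ in mean square.

As a function of $t$, the residual is a vector-valued convolution of $f$. So $f$ nearly solves a system of convolution equations. The symbol $F(\zeta)$ of the system is the residual of the exponential $e^{-i\zeta\cdot x}$. A Vandermonde determinant bounds $|F(\zeta)|$ from below for all complex $\zeta$, using only the dimension of $W$.

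Now let $\psi$ be orthogonal on $K$ to the relevant polynomials. Its Fourier transform is small wherever the lower bound for $|F|$ is small. Skoda's theorem then writes $\hat\psi=\sum_iF_i\hat a_i$, with control of the norms and supports of the $a_i$. This identity expresses $\int f\psi$ exactly through the residuals, and therefore $|\int f\psi|\le C\varepsilon\|\psi\|$. Studying convolution equations through division of entire functions is the classical method of Ehrenpreis [16].

The constructions use one elementary fact.

(F) If $c_1,\dots,c_p$ are linearly independent polynomials and $\xi_1,\dots,\xi_p$ are independent random vectors with densities, then the matrix $(c_i(\xi_l))$ is almost surely invertible.

Indeed, its determinant is a nonzero polynomial. In particular, for independent uniform $y$, any $\prod_j(\beta_j+1)$ functions $(x-y)^\beta$ almost surely span all polynomials of degree at most $\beta_j$ in each $x_j$.

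*Proof of Corollary 1:* Theorem 2 with $M=Cn$ gives $\varepsilon_N^*(f;K)\le E_K(f,\mathcal H_{Cn})$. Then (7) follows from (6).

For the converse, take a tensor Legendre polynomial on $K$ of multidegree $\beta$, with $\prod_j(\beta_j+1)\le n$. By (F), it lies almost surely in the span of $n$ units $(w\circ(x-y))^\beta$ with $w,y$ uniform in $I^d$. By (7), it then lies in the given random space with probability at least $1/2$. These polynomials are linearly independent, so $N\ge\frac12\dim\mathcal H_n$. ∎

*Proof of Corollary 2:* Let $J$ be the projection of $K$ on the first axis. For $l\ge1$, divide $J$ into $4^l$ equal intervals and place on each a tent function with slopes $\pm l^{-2}$. Let $h_l$ be a signed sum of these tents. Its norm is $\|h_l\|_2=c\,l^{-2}4^{-l}$.

Let $X_l$ be the space of univariate polynomials of degree less than $4^l/2$. The tents are orthogonal and of equal norm, and there are $2\dim X_l$ of them. Averaging over signs shows that, given $h_1,\dots,h_{l-1}$, we can choose $h_l$ with

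$$E_J(h_1+\dots+h_l,X_l)\ge\|h_l\|_2/\sqrt2 .$$

The function $h=\sum_lh_l$, extended by zero, is Lipschitz. Since $\sum_{i>l}\|h_i\|_2\le\|h_l\|_2/3$, we have $E_J(h,X_l)\ge\|h_l\|_2/3$. For $f(x)=h(x_1)$, Fubini's theorem now gives

$$E_K(f,\mathcal P_k)\ge \frac{c}{k\log^2k},\qquad k\ge2 .$$

Assertions 2) and 3) follow from Theorem 3.

For 1), multiply $f$ by a product of univariate Lipschitz cutoffs that vanish at $0$ and whose product is $1$ on $Q$. The result is the integral of its bounded mixed derivative, so Theorem 4(c) applies. ∎

## IV. Explanation of the Use in Applications

Table I collects the comparisons for large $n$, with the activation and scale optimized. The last column omits logarithms. It uses Corollary 2 and its proof, Jackson's inequality, and the inclusion $\mathcal H_M\subset\mathcal P_M$.

TABLE I
APPROXIMATION POWER OF $n$ RANDOM UNITS

| Net | Cannot improve on | Can match | Error for $f$ of Corollary 2 |
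|---|---|---|---|
| Ridge, one scale | $\mathcal P_{Cn^{1/d}}$ | $\mathcal P_{cn^{1/d}}$ | $n^{-1/d}$ |
| Radial, one scale, $m$ as in (9) | $\mathcal P_{Cn^{1/m}}$ | $\mathcal P_{cn^{1/d}}$ | between $n^{-1/m}$ and $n^{-1/d}$ |
| Product, one scale | $\mathcal H_{Cn}$ | $\mathcal H_{cn/\log^{d-1}n}$ | $n^{-1}$ |
| Any of the three, separate scales | $\mathcal H_{Cn}$ | $\mathcal H_{cn/\log^{d-1}n}$ | $n^{-1}$ |

The first row says that the usual RVFL has the approximation power of a fixed polynomial basis of comparable size, target by target. If polynomial regression of that size is inaccurate inside the domain, a different activation or common scale will not repair the RVFL. In particular, the rate $n^{-1/2}$ stated for Lipschitz functions in [1, Theorem 3] fails for $d\ge3$, even for a function of one coordinate.

The last two rows give two remedies. One can multiply univariate activations, or one can give each coordinate of each unit its own random scale. By Theorem 1, more elaborate regular units can save at most a further factor of order $\log^{d-1}n$ in size.

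These conclusions concern approximation only. The output weights in Theorems 2, 4(a), and 4(b) can be very large, and we make no claim about conditioning or noisy data.

## V. Conclusions and Recommendations

For regular nets in fixed dimension, hyperbolic cross polynomials describe the best accuracy available for each target on interior cubes. A product net attains this accuracy with the smallest possible logarithmic overhead. With a common scale, ridge nets fail to attain it for $d\ge2$, and radial nets fail for $d\ge11$.

We have not found the exact exponent for radial nets, nor separated them from product nets for $d\le10$. Our constants grow rapidly with $d$, so the results do not cover a dimension growing with $n$. Finally, the scale may depend on the target, but it is fixed before the units are drawn. Removing these restrictions would be a natural continuation.

## Appendix

### Proof of Theorems 1 and 3

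We treat three cases together: general units (Case 1), ridge units (Case 2), and radial units (Case 3). In Cases 1 and 2 put $m=d$. Fix a Borel representative of $f$ and a number $\varepsilon>\varepsilon_n(f;Q)$.

Move the origin so that $K=[-\kappa,\kappa]^d$, where $\kappa\le1/2$. The units depend only on $x-y$, so their form is unchanged. Choose $r>0$ so small that $Q$ contains the centered cube of half-side $\kappa+(6d+13)r$. Put

$$\kappa'=\kappa+(6d+11)r,\qquad D=[-\kappa',\kappa']^d,\qquad B=[-r,r]^m,\qquad\delta=\frac1{2d}.$$

The space $L_2(B)$ is taken with normalized measure.

Let $v$ be uniform in $[-\delta,\delta]^m$, and let $j$ be independent and uniform in $\{1,\dots,d\}$. With $\mathbf e_l$ denoting coordinate vectors, define a random $d\times m$ matrix $A$:

- Case 1: $A=A_0+\operatorname{diag}(v)$, with $A_0=I$.
- Case 2: $A=A_0+\mathbf e_jv^T$, with $A_0=I$.
- Case 3: $A=A_0+\mathbf e_jv^T$, where row $j$ of $A_0$ is zero. Among the other rows, each $\mathbf e_l+\mathbf e_{l'}$ with $l<l'\le m$ occurs once, each $\mathbf e_l$ with $l\le m$ occurs three times, and the rest are zero. The condition on $m$ leaves at least three such zero rows.

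In every row of $A$ and of $A_0$, the absolute values sum to at most $2$. Hence $D+AB\subset Q$, and for every $A$ and $h\in L_2(Q)$

$$\int_D\|h(A\,\cdot+t)\|_{L_2(B)}^2\,dt\le\|h\|_{L_2(Q)}^2. \tag{10}$$

*Step 1:* There are a probability law $\bar\mu$ of random functions on $B$ and a constant $\Lambda\le C$ such that, for all $A$ and all $t\in D$, the law of $\phi(A\,\cdot+t)$ is at most $\Lambda\bar\mu$.

*Proof:* In Cases 1 and 2 the transformed unit has the original form, with parameters $(A^Tw,A^{-1}(y-t),u)$. This change of $(w,y)$ preserves volume, and its image lies in $[-2,2]^{2d}$. Take for $\bar\mu$ the law obtained from the uniform distribution on that cube and from $\pi$. Then $\Lambda=16^d\rho$ suffices.

In Case 3 we may assume, at the cost of a factor $2^d\rho$, that $(w,y)$ is uniform and independent of $u$. The transformed unit is $g(q(x);u)$, where

$$q(x)=\sum_iw_i\big((Ax)_i+s_i\big)^2,\qquad s_i=t_i-y_i .$$

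The coefficients of $q$ lie in a fixed bounded box. It suffices to bound their joint density, for then the uniform law on the box and $\pi$ define $\bar\mu$. Reveal the variables $(w_i,s_i)$ in groups, starting with row $j$.

The row $\mathbf e_l+\mathbf e_{l'}$ adds the uniform variable $2w_i$ to the coefficient of $x_lx_{l'}$. These rows complete the mixed coefficients.

Next, the three rows $\mathbf e_l$ add $(\sum w_i,2\sum w_is_i)$ to the coefficients of $x_l^2$ and $x_l$. Given the three $s_i$, this pair has density at most $C/\max|s_i-s_{i'}|$. The expectation of this bound is at most $C$, since $1/|z|$ is locally integrable in $\mathbb R^2$.

Finally, three zero rows add $\sum w_is_i^2$ to the constant term. Given the $s_i$, its density is at most $1/\max s_i^2$. The expectation is again at most $C$, since $1/|z|^2$ is locally integrable in $\mathbb R^3$. Any further zero rows add an independent summand.

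Each block of coefficients thus has bounded conditional density given the earlier groups, and later groups do not change it. The joint density is therefore bounded. ∎

*Step 2:* There are an integer $1\le N\le Cn$ and a space $W\subset L_2(B)$, with $\dim W\le N$, such that

$$\mathbb E_A\int_D\operatorname{dist}\big(f(A\,\cdot+t),W\big)^2dt\le90\,\varepsilon^2. \tag{11}$$

We use a regularized form of the determinant argument of Kiefer and Wolfowitz [18].

*Lemma 1:* Let $X$ be a subset of a separable Hilbert space, and let $\bar V$ be a random subspace of dimension at most $N_0$. Suppose $\mathbb P(\operatorname{dist}(x,\bar V)\le1)\ge1/8$ for each $x\in X$. Then some fixed space $W$ of dimension at most $18N_0$ has $\operatorname{dist}(x,W)^2\le18$ for all $x\in X$.

*Proof:* First let $X=\{x_i\}$ be finite. Choose probabilities $p_i$ maximizing $\log\det(I+N_0\Sigma)$, where $\Sigma=\sum p_i\,x_i\otimes x_i$. Put $U=(\Sigma+N_0^{-1}I)^{-1/2}$ and $S=U\Sigma U$. Then $0\le S\le I$ and $\|U\|^2\le N_0$.

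The derivative of the objective in $p_i$ is $\|Ux_i\|^2$. By optimality, $\|Ux_i\|^2\le\operatorname{tr}S$, with equality when $p_i>0$.

Some realization of $\bar V$ is within distance $1$ of points of total $p$-mass at least $1/8$. Let $P$ be the orthogonal projection onto $U\bar V$. Those of the points that have $p_i>0$ satisfy $\|PUx_i\|^2\ge\operatorname{tr}S-N_0$. Therefore

$$N_0\ge\operatorname{tr}(PS)\ge(\operatorname{tr}S-N_0)/8 .$$

Since $I-S=N_0^{-1}U^2$, we obtain

$$\operatorname{tr}S\le9N_0,\qquad\langle x,(I-S)x\rangle\le9\quad(x\in X).$$

For general $X$, apply this to increasing finite subsets with dense union, and take a subsequential limit of $S$ in the weak operator topology. Both inequalities persist, as does $0\le S\le I$. Let $W$ be the span of the eigenvectors of $S$ with eigenvalues at least $1/2$. ∎

*Proof of Step 2:* For $\gamma=(A,t)$, let $\Delta(\gamma)$ be the distance in $L_2(B)$ from $f_\gamma=f(A\,\cdot+t)$ to the span of the $n$ transformed units. Let $\mathcal G$ be the event $E_Q(f,V_n)\le\varepsilon$. With the expectation taken over the units, put

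$$\omega(\gamma)^2=\varepsilon^2+4\,\mathbb E[\Delta(\gamma)^2\mathbf 1_{\mathcal G}].$$

By (10), $\mathbb E_A\int_D\omega^2dt\le5\varepsilon^2$. Discard the null set of $\gamma$ on which $\omega$ or $\|f_\gamma\|$ is infinite. Since $\mathbb P(\mathcal G)\ge1/2$, Markov's inequality gives $\mathbb P(\Delta(\gamma)\le\omega(\gamma))\ge1/4$.

Draw an infinite independent sequence from $\bar\mu$, and let $\bar V$ be the span of its first $N_0=\lceil2\Lambda n\rceil$ terms. Fix $\gamma$. By Step 1, rejection sampling extracts from this sequence independent copies of the transformed unit, with acceptance probability $1/\Lambda$. The accepted values are independent of the acceptance times. The $n$th acceptance time has mean $\Lambda n$, so it is at most $N_0$ with probability at least $1/2$. Hence

$$\mathbb P\big(\operatorname{dist}(f_\gamma,\bar V)\le\omega(\gamma)\big)\ge1/8 .$$

Lemma 1, applied to the functions $f_\gamma/\omega(\gamma)$, proves (11) with $N=18N_0$. ∎

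*Step 3:* We bound the residuals of complex exponentials from below. Let $\mathbb D=\{1,2,4,\dots\}$ and put

$$\lambda=\frac{2r\delta}{\pi},\qquad\theta(z,k)=\min\Big(1,\frac{\lambda|z|}{k}\Big).$$

*Lemma 2:* Let $z_1,\dots,z_m$ be nonzero complex numbers, and let $k\in\mathbb D^m$ satisfy $p=\prod_l k_l\ge2N$. For every complex subspace $Y\subset L_2(B)$ of dimension at most $N$,

$$\mathbb E_v\operatorname{dist}\big(e^{\sum_lz_lv_lx_l},Y\big)^2\ge2^{-m-2}e^{-6h}\,\Theta^2,$$

where $h=r\delta\sum_l|\operatorname{Re}z_l|$ and $\Theta=\prod_l\theta(z_l,k_l)^{k_l-1}$.

*Proof:* Consider one coordinate and omit its index. Put $\ell=\min(2r,\pi k/(\delta|z|))$. Disjoint intervals of length $\ell$ inside $[-r,r]$ can be chosen to cover at least half of it. Pick one of them uniformly, and in it take a uniformly shifted grid of $k$ points $x_b$ with spacing $\ell/k$. Independently, take a uniformly shifted grid of $k$ points $v_a$ in $[-\delta,\delta]$ with spacing $2\delta/k$. The product $s$ of the two spacings satisfies $|z|s=2\pi\theta/k$.

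Let $\bar v,\bar x$ be the centers of the grids. Vandermonde's formula gives

$$\det(e^{zv_ax_b})=e^{kz\bar v\bar x}\prod_{a<b}2\sinh\frac{zs(b-a)}2 .$$

For $|\xi|\le\pi$, the infinite products for $\sinh$ and $\sin$ give $|\sinh\xi|\ge\sin|\xi|$. By concavity, $\sin(\theta t)\ge\theta\sin t$ on $[0,\pi]$. Moreover,

$$\prod_{a<b}2\sin\frac{\pi(b-a)}k=k^{k/2},$$

this being the modulus of the determinant of the Fourier matrix. Consequently

$$|\det(e^{zv_ax_b})|^{2/k}\ge k\,\theta^{k-1}e^{-2r\delta|\operatorname{Re}z|}.$$

Choose such grids independently in all coordinates, and let $Z$ be the Kronecker product of the $m$ matrices. Then $|\det Z|^{2/p}\ge p\,\Theta e^{-2h}$, and the entries of $Z$ have modulus at most $e^h$.

Let $S_1$ and $S_2$ be the sums of the $p/2$ largest and the $p/2$ smallest squared singular values of $Z$. The arithmetic-geometric mean inequality yields

$$p^2\Theta^2e^{-4h}\le|\det Z|^{4/p}\le\frac{4S_1S_2}{p^2}\le4e^{2h}S_2 .$$

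Expand the best approximations from $Y$ in a fixed basis. Their values on the grid form a matrix of rank at most $p/2$. By the Eckart–Young theorem, the mean squared residual on the grid is at least $S_2/p^2\ge e^{-6h}\Theta^2/4$. A uniformly chosen point of the random grid has density at most $2^m$ with respect to the normalized measure in $(v,x)$. Averaging over the grids proves the lemma. ∎

Let $P^\perp$ be the projection onto the orthogonal complement of $W$, extended to complex functions. For $\zeta=\xi+i\eta\in\mathbb C^d$, define

$$F(\zeta)=\big(P^\perp e^{-i\zeta\cdot Ax}\big)_A ,$$

an element of the Hilbert space of square-integrable functions of $(A,x)$. Its coordinates $F_1,F_2,\dots$ in a real orthonormal basis are entire. Its norm $|F|$ is continuous and satisfies

$$|F(\zeta)|\le e^{2r|\eta|_1}. \tag{12}$$

Let $\mathcal S$ be the set of $k\in\mathbb D^d$ with $\prod_jk_j\ge2N$ in Case 1, and with $\max_jk_j^m\ge2N$ in Cases 2 and 3. We claim that for $k\in\mathcal S$ and $\zeta$ with nonzero coordinates,

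$$|F(\zeta)|\ge c\,e^{-4r|\eta|_1}\prod_{j=1}^d\theta(\zeta_j,k_j)^{d(k_j-1)}. \tag{13}$$

Indeed,

$$e^{-i\zeta\cdot Ax}=e^{-i\zeta\cdot A_0x}\,e^{\sum_lz_lv_lx_l},$$

where $z_l=-i\zeta_l$ in Case 1 and $z_l=-i\zeta_j$ in the other cases. The first factor has modulus at least $e^{-2r|\eta|_1}$. We apply Lemma 2 with $Y=e^{i\zeta\cdot A_0x}W$, noting that $6h\le3r|\eta|_1$. In Case 1 this gives (13) directly. In Cases 2 and 3, condition on an index $j$ with $k_j^m\ge2N$, which has probability $1/d$, and use the vector $(k_j,\dots,k_j)$. Since $m\le d$ and $\theta\le1$, (13) follows.

*Step 4:* Put $d_1=d(d+2)$, and fix an even integer $L\ge\max(2d_1,30/\lambda)$. Let $X$ be the span of the monomials $x^\beta$ for which some $k\in\mathbb D^d\setminus\mathcal S$ has $\beta_j<Lk_j$ for all $j$. Define

$$\Omega(\zeta)=\inf_{k\in\mathcal S}\prod_j\theta(\zeta_j,k_j)^{-d_1(k_j-1)} .$$

If $\psi\in L_2(K)$ is orthogonal to $X$, then $\hat\psi(\zeta)=\int_K\psi(x)e^{-i\zeta\cdot x}dx$ satisfies

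$$\int_{\mathbb C^d}|\hat\psi|^2\,\Omega^2e^{-2(\kappa+r)|\eta|_1}\,d\xi\,d\eta\le C\|\psi\|_2^2. \tag{14}$$

*Proof:* We begin in one variable, giving $\mathbb C$ the area measure weighted by $e^{-2(\kappa+r)|\operatorname{Im}z|}$. By Plancherel's theorem on horizontal lines, $h\mapsto\hat h$ maps $L_2[-\kappa,\kappa]$ into $L_2(\mathbb C)$ with norm at most $\sqrt{2\pi/r}$.

Let $P_k$ be the orthogonal projection onto polynomials of degree less than $Lk$. Let $k(z)$ be the largest element of $\mathbb D$ not exceeding $\max(1,\lambda|z|)$. Then $\theta(z,k(z))^{k(z)-1}=1$. Define

$$T_1h(z)=\widehat{P_{k(z)}h}(z),$$

$$T_kh(z)=\mathbf 1_{\{k>k(z)\}}\,\theta(z,k)^{-d_1(k-1)}\,\big[(P_k-P_{k/2})h\big]^\wedge(z),\qquad k=2,4,\dots$$

For $k\ge2$, the function $T_kh$ is supported in the disk $|z|<k/\lambda$. The function $(P_k-P_{k/2})h$ is orthogonal to polynomials of degree less than $s=Lk/2$. On the disk we have $|z|\le s$, so Taylor's formula bounds its Fourier transform by

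$$\frac{|z|^se^{|z|}}{s!}\|h\|_2\le\Big(\frac{e^2|z|}{s}\Big)^s\|h\|_2\le\Big(\frac{\theta(z,k)}2\Big)^s\|h\|_2 .$$

Since $s\ge d_1k$, it follows that $|T_kh|\le2^{-k}\|h\|_2$. Hence $\|T_k\|\le\sqrt\pi\,k2^{-k}/\lambda$. Also $|T_1h|\le|\hat h|+\sum_{k\ge2}|T_kh|$. Therefore

$$\sum_{k\in\mathbb D}\|T_k\|\le C .$$

Now fix $\zeta$ with nonzero coordinates. In the $j$th variable use the decomposition

$$I=P_{k(\zeta_j)}+\sum_{k>k(\zeta_j)}(P_k-P_{k/2}).$$

This writes $\psi$ as an orthogonal sum of pieces $\psi_k$, indexed by $k\in\mathbb D^d$ with $k_j\ge k(\zeta_j)$.

If $k\notin\mathcal S$, then $\psi_k$ is the projection of $\psi$ onto a subspace of $X$, and it vanishes. If $k\in\mathcal S$, this $k$ may be used in the infimum defining $\Omega(\zeta)$. Assigning $T_1$ to the coordinates with $k_j=k(\zeta_j)$ and $T_{k_j}$ to the others, we obtain

$$\Omega(\zeta)|\hat\psi(\zeta)|\le\sum_{l\in\mathbb D^d}\big|(T_{l_1}\otimes\dots\otimes T_{l_d})\psi(\zeta)\big| .$$

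Norms of Hilbert-space operators multiply under tensor products. The triangle inequality now gives (14). ∎

*Step 5:* For $\psi$ as in Step 4, there are $a_1,a_2,\dots\in L_2(D)$ with

$$\hat\psi=\sum_iF_i\hat a_i,\qquad\sum_i\|a_i\|_2^2\le C\|\psi\|_2^2. \tag{15}$$

*Proof:* We use the following case of Skoda's division theorem [17, Theorem 1], in which his parameter $\alpha$ equals $1+1/d$.

*Let $U\subset\mathbb C^d$ be a pseudoconvex domain and $\varphi$ a plurisubharmonic function on it. Let $\Phi=(\Phi_0,\dots,\Phi_p)$, with $p\ge d$, and $\Psi$ be holomorphic on $U$. Suppose that*

$$\mathcal I=\int_U|\Psi|^2|\Phi|^{-2d-4}e^{-\varphi}<\infty .$$

*Then $\Psi=\sum_i\Phi_iH_i$ for some holomorphic $H=(H_0,\dots,H_p)$ satisfying*

$$\int_U|H|^2|\Phi|^{-2d-2}e^{-\varphi}\le(d+1)\,\mathcal I .$$

Take $\Psi=\hat\psi$ and $\varphi=2(\kappa+(4d+9)r)|\eta|_1$. This $\varphi$ is convex and hence plurisubharmonic. By (13) and (14),

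$$\int_{\mathbb C^d}|\hat\psi|^2|F|^{-2d-4}e^{-\varphi}\le C\|\psi\|_2^2 .$$

For $R=1,2,\dots$, let $U_R$ be the ball of radius $R$. By Dini's theorem, we can choose $p\ge\max(d,R)$ with $\sum_{i>p}|F_i|^2\le R^{-2}$ on $U_R$. For $\Phi=(1/R,F_1,\dots,F_p)$, (12) gives

$$|F|^2\le|\Phi|^2\le2e^{4r|\eta|_1}\quad\text{on }U_R .$$

Skoda's theorem provides $H^R$ such that, on $U_R$,

$$\hat\psi=\frac{H_0^R}{R}+\sum_{i=1}^pF_iH_i^R,\qquad\int_{U_R}|H^R|^2e^{-2\kappa'|\eta|_1}\le C\|\psi\|_2^2 .$$

By the submean inequality, $|H^R|$ is locally bounded uniformly in $R$. Along a subsequence, each $H_i^R$ converges locally uniformly to an entire function $H_i$. At each point the vectors converge weakly in $\ell_2$, and $H_0^R/R\to0$. With Fatou's lemma we get

$$\hat\psi=\sum_{i\ge1}F_iH_i,\qquad\int_{\mathbb C^d}\sum_{i\ge1}|H_i|^2e^{-2\kappa'|\eta|_1}\le C\|\psi\|_2^2 .$$

The submean inequality on unit polydisks now gives

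$$|H_i(\zeta)|\le C\|\psi\|_2\,e^{\kappa'|\eta|_1},\qquad\sum_i\int_{\mathbb R^d}|H_i|^2\le C\|\psi\|_2^2 .$$

By the Paley–Wiener–Schwartz theorem, $H_i$ is the Fourier transform of a distribution $a_i$ supported in $D$. Plancherel's theorem shows that $a_i\in L_2(D)$ and gives (15). ∎

*Step 6:* For $h\in L_2(Q)$ and almost every $t\in D$, let $R_ih(t)$ be the $i$th coordinate of $(P^\perp h(A\,\cdot+t))_A$. We claim that

$$\int_Kh\psi=\sum_i\int_Da_i(t)\,R_ih(t)\,dt. \tag{16}$$

Both sides are bounded linear functionals of $h$, by (10) and (15). For $h=e^{-i\xi\cdot x}$ with $\xi\in\mathbb R^d$, we have $R_ih(t)=e^{-i\xi\cdot t}F_i(\xi)$, so (16) reduces to (15). These exponentials span a dense subspace of $L_2(Q)$, which proves the claim.

Take $h=f$, and let $\psi$ be $f|_K$ minus its orthogonal projection onto $X$. From (11), (15), and (16),

$$\|\psi\|_2^2=\int_Kf\psi\le C\varepsilon\|\psi\|_2 .$$

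Thus $E_K(f,X)\le C\varepsilon$. In Case 1, $X\subset\mathcal H_{2L^dN}$. In Cases 2 and 3, $X\subset\mathcal P_{dL(2N)^{1/m}}$. Since $N\le Cn$, letting $\varepsilon$ decrease to $\varepsilon_n(f;Q)$ proves (6), (8), and (9). ∎

### Proof of Theorem 2

For $l=0,1,\dots$, set

$$g_*(t)=2^{-l}(t-4l)^{2^l-1},\qquad|t-4l|\le1 .$$

Extend $g_*$ smoothly so that $|g_*(t)|\le2^{1-l}$ for $|t-4l|\le2$ and $g_*(t)=0$ for $t\le-2$. It is bounded and integrable.

Put $J=\lceil\log_2M\rceil+d$. Let $\mathcal L$ be the set of nonnegative integer vectors $l$ with $\sum_jl_j=J$, so that $|\mathcal L|\le(J+1)^{d-1}$. Every monomial of $\mathcal H_M$ belongs to one of the spaces

$$\Pi_l=\operatorname{span}\{x^\beta:\beta_j<2^{l_j}\text{ for all }j\},\qquad l\in\mathcal L .$$

Take $b=4l$, with $l$ uniform in $\mathcal L$. A unit with label $l$ is almost surely a nonzero multiple of $\prod_j(x_j-y_j)^{2^{l_j}-1}$ on $I^d$. By (F), $2^J$ such units almost surely span $\Pi_l$.

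If $n\ge C_12^J|\mathcal L|$, Chebyshev's inequality shows that every label occurs at least $C_12^{J-1}$ times, except with probability at most

$$\frac{4(J+1)^{d-1}}{C_12^J}. \tag{17}$$

This is at most $1/4$ when $C_1\ge2$ is large enough in terms of $d$. ∎

### Proof of Theorem 4

If the upper limit of $E_Q(f,V_n)$ is at most a given number on an event of probability $3/4$, the same bound holds for the upper limit of the medians, by Fatou's lemma. We verify this condition in each part.

*Parts (a) and (b):* Let $\alpha_j=\tau^{a_j}$ with fixed $a_j>0$. Each unit has the form $G(z)$, where $z_j=\alpha_jw_j(x_j-y_j)^p$. Here $p=2$ for radial units and $p=1$ otherwise, and $G(z)$ is $g(\sum z_j+b)$ or $\prod g(z_j+b_j)$. Every derivative of $g$ has isolated zeros, so all Taylor coefficients $G_\nu$ at the origin are almost surely nonzero.

For $H\ge0$, put $\nu(\beta)=(\lceil\beta_j/p\rceil)_j$ and $Z=\{\beta:a\cdot\nu(\beta)\le H\}$. Taylor expansion gives, uniformly on $I^d$,

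$$\phi(x)=\sum_{\beta\in Z}\tau^{a\cdot\nu(\beta)}c_\beta(\tau)\,x^\beta+o(\tau^H).$$

The coefficients $c_\beta(\tau)$ do not depend on $x$, and as $\tau\downarrow0$ they converge to

$$G_\nu\binom{p\nu}{\beta}w^\nu(-y)^{p\nu-\beta},\qquad\nu=\nu(\beta).$$

Take $|Z|$ independent units and condition on their biases. The entries in each row of the limiting coefficient matrix are nonzero multiples of distinct monomials in that unit's $(w,y)$. Different permutations contribute different monomials to the determinant. It is therefore a nonzero polynomial, and the matrix is almost surely invertible.

Apply the inverse of the coefficient matrix to the units and divide by $\tau^{a\cdot\nu(\beta)}$. This exhibits each $x^\beta$, $\beta\in Z$, as a uniform limit of elements of their span.

For (a), take all $a_j=1$ and $H=k$. Then $Z$ contains the exponents of $\mathcal P_k$, and $|Z|\le2^d\binom{k+d}d$.

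For (b), take $a_j=2^{-l_j}$ with $l$ uniform in $\mathcal L$, and $H=d$. Then $Z$ contains the exponents of $\Pi_l$, and $|Z|\le(2d+1)^d2^J$. By (17), with a larger $C_1$, every label occurs often enough with probability at least $3/4$.

*Part (c):* As $\alpha\to\infty$, a unit converges in $L_2(I^d)$ to $\phi_y=\mathbf 1_{\{x\ge y\}}$. By Markov's inequality, it suffices to prove the stated bound for the root-mean-square error with these limiting units.

Write $Va=\int a(y)\phi_y\,dy$. For positive integer vectors $\nu$, the functions

$$c_\nu(y)=\prod_j\sqrt2\cos\pi(\nu_j-\tfrac12)y_j,\qquad s_\nu(x)=\prod_j\sqrt2\sin\pi(\nu_j-\tfrac12)x_j$$

form two orthonormal bases of $L_2(I^d)$. They satisfy $Vc_\nu=\sigma_\nu s_\nu$ with $0<\sigma_\nu\le1/\prod_j\nu_j$, and $\phi_y=\sum_\nu\sigma_\nu c_\nu(y)s_\nu$.

For $M\ge2$, let $Z=\{\nu:\prod_j\nu_j\le M\}$. Then $|Z|\le CM\log^{d-1}M$, and summation over dyadic layers gives

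$$\sum_{\nu\notin Z}\sigma_\nu^2\le CM^{-1}\log^{d-1}M .$$

Choose $n_0\ge2^{d+2}|Z|$ of order $M\log^{d-1}M$. Let $a_0$ be the projection of $a$ onto the span of the $c_\nu$ with $\nu\in Z$. Then $\|Va-Va_0\|_2\le\|a\|_2/M$.

Given $a_t$, use $n_0$ fresh centers to form $f_t=n_0^{-1}\sum_ia_t(y_i)\phi_{y_i}$. We have

$$Va_t-f_t=\sum_\nu\sigma_\nu\delta_\nu s_\nu ,$$

where $\delta_\nu$ is the error of the Monte-Carlo estimate of $\langle a_t,c_\nu\rangle$. Hence $\mathbb E\delta_\nu^2\le2^d\,\mathbb E\|a_t\|_2^2/n_0$. Setting $a_{t+1}=\sum_{\nu\in Z}\delta_\nu c_\nu$ gives

$$\mathbb E\|a_{t+1}\|_2^2\le\tfrac14\mathbb E\|a_t\|_2^2,\qquad\mathbb E\|Va_t-f_t-Va_{t+1}\|_2^2\le CM^{-2}\,\mathbb E\|a_t\|_2^2 .$$

After $\lceil\log_2M\rceil$ rounds, $\sum_tf_t$ approximates $Va$ with root-mean-square error at most $C\|a\|_2/M$. It uses at most $CM\log^dM$ units. Choosing $M$ of order $n/\log^dn$ proves the bound for large $n$. The remaining $n$ are covered by $\|Va\|_2\le\|a\|_2$. ∎
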